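# Cardinality constraints with common lower bounds: the convex hull of two constraints and of sunflower systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We describe the convex hull of the solutions of two global cardinality constraints that have a common finite real domain and common lower bounds. The lower bounds are otherwise arbitrary, and the upper bounds may depend on the constraint. The result holds for any number of such constraints, provided that their scopes pairwise meet in the same set. The earlier description, due to Mourtos, covers two constraints with zero lower bounds and equal upper bounds. Our inequalities use only the original variables, are indexed by tuples of univariate convex functions, and can be separated in polynomial time. For one constraint we give a closed form and determine exactly when the previously known inequalities suffice. For two constraints we construct facets with arbitrarily many distinct coefficients.

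**Keywords** Global cardinality constraint · Convex hull · Majorization · Polyhedral combinatorics

## 1 Motivation

Let $D=\{d_0<\dots<d_m\}$ be a set of real numbers, where $m\ge 1$, and let $K=\{0,\dots,m\}$. Given integer vectors $0\le l\le u$, the constraint

$$cardinality(x,J;l,u),\qquad x_j\in D,\ j\in J,$$

requires, for each $k\in K$, that the number of variables equal to $d_k$ lie between $l_k$ and $u_k$ (Régin 1996). The *alldifferent* constraint is the case $l_k=0$, $u_k=1$. To use such constraints in a linear relaxation, one would like to know the convex hull of their solutions in the variables $x_j$.

The main convex hull results in this area rest on *sum inequalities*, which bound the sum of a subset of the variables of one constraint. These describe the hull of one alldifferent constraint (Williams and Yan 2001) and of two (Appa et al. 2005). They also suffice for alldifferent systems with the *inclusion property*, in which the sets of shared variables of the constraints form a chain (Magos et al. 2012; Di Summa 2015). Mourtos (2016, Theorem 15) proved that they describe the hull of one or two cardinality constraints with equal bounds, provided that $l=0$.

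Positive lower bounds are less well understood. Yan and Williams (2007) study the special case of the *at_least* predicate. Hooker (2012) claimed that the sum inequalities suffice for any single cardinality constraint. Mourtos (2016, Example 4) refuted this and left the case of arbitrary $l$ open, both for one constraint and for two.

In this paper we remove the hypothesis $l=0$. Our main result, Theorem 8, describes the convex hull for any common vector $l$. It allows each constraint its own upper bounds, and it applies to any number of constraints whose scopes form a *sunflower*, that is, pairwise meet in the same set. Two scopes always do.

We introduce the inequalities in Sect. 2. In Sect. 3 we settle the case of one constraint in closed form. We also show that, for two constraints, the number of distinct coefficients in a facet is unbounded. Section 4 proves the main result by showing that the usual assignment relaxation, although it has fractional vertices, projects exactly onto the hull. This can fail for two constraints with different lower bounds, and for three constraints with the inclusion property. Finally, for $l=0$ and equal upper bounds, we extend the theorems of Mourtos and of Magos et al. to all laminar systems.

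Several of our tools are borrowed. We use the theorem of Rado (1952); see Kim et al. (2022) for a general treatment of permutation-invariant sets through majorization. Rounding with a common random shift is a standard device (e.g., Bertsimas et al. 1999). Counts over intervals of values were used by Bessiere et al. (2010) to propagate two overlapping alldifferent constraints.

## 2 The polytope and its valid inequalities

Let $C=\{1,\dots,|C|\}$ and $J=\bigcup_{c\in C}J_c$. We consider the system

$$cardinality(x,J_c;l,u^c),\quad c\in C,\qquad x\in D^J, \tag{1}$$

and assume throughout that it has a solution. Let $P_I$ be the convex hull of its solutions. We write $u_k=\min_{c\in C}u^c_k$, $x(S)=\sum_{j\in S}x_j$ and $t^+=\max\{t,0\}$.

Let $\underline\sigma_c(s)$ and $\overline\sigma_c(s)$ be the least and the greatest sum of $s$ variables in a solution of constraint $c$ alone. The sum inequalities, numbered (19) and (20) in Mourtos (2016), are

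$$\underline\sigma_c(|S|)\le x(S)\le\overline\sigma_c(|S|),\qquad S\subseteq J_c,\ c\in C. \tag{2}$$

**Definition 1** System (1) is a *sunflower system* if $J$ is the disjoint union of possibly empty *parts* $I_c$, $c\in C_0=C\cup\{0\}$, such that $J_c=I_0\cup I_c$ for all $c\in C$.

Every system (1) with $|C|\le2$ is a sunflower system.

**Theorem 2** (Rado 1952) *Let $v_1\ge\dots\ge v_n$. A vector $x\in\mathbb R^n$ is a convex combination of permutations of $v$ if and only if $x(S)\le v_1+\dots+v_{|S|}$ for all $S\subseteq\{1,\dots,n\}$, with equality when $|S|=n$.*

Consider a sunflower system. A *convex tuple* is a family $\phi=(\phi_c)_{c\in C_0}$ of convex functions $\mathbb R\to\mathbb R$. Define

$$
\begin{aligned}
\Gamma(\phi)=\sum_{k\in K}\Big[\;& l_k\max\Big\{\phi_0(d_k),\sum_{c\in C}\phi_c(d_k)\Big\}\\
&+(u_k-l_k)\max\Big\{\phi_0(d_k),\sum_{c\in C}\phi_c(d_k)^+\Big\}
+\sum_{c\in C}(u^c_k-u_k)\,\phi_c(d_k)^+\Big].
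\end{aligned}\tag{3}
$$

The last term vanishes when all constraints have the same upper bounds. Our inequalities are

$$\sum_{c\in C_0}\sum_{j\in I_c}\phi_c(x_j)\le\Gamma(\phi). \tag{4}$$

A *linearization* of (4) is obtained by replacing each term $\phi_c(x_j)$ with $\alpha_jx_j-\gamma_j$, where $\alpha_jt-\gamma_j\le\phi_c(t)$ for all $t$. It is a linear inequality implied by (4).

To explain (3), consider how often the value $d_k$ may occur in each part. These counts lie in the polytope

$$Y_k=\{y\in\mathbb R^{C_0}:\ y\ge0,\ \ l_k\le y_0+y_c\le u^c_k\ \text{ for all }c\in C\}.$$

**Lemma 3** *(i) A vector $y$ belongs to $Y_k$ if and only if*

$$y_0=g+h,\qquad y_c=l_k-g+f_c\quad(c\in C) \tag{5}$$

*for some numbers satisfying*

$$0\le g\le l_k,\qquad h\ge0,\qquad f_c\ge0,\qquad h+f_c\le u^c_k-l_k\quad(c\in C). \tag{6}$$

*For $y\in Y_k$ one may take*

$$g=\min\{y_0,l_k\},\qquad h=(y_0-l_k)^+,\qquad f_c=\min\{y_c,\ y_0+y_c-l_k\}. \tag{7}$$

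*(ii) $\Gamma(\phi)=\sum_{k\in K}\max\{\sum_{c\in C_0}\phi_c(d_k)y_c:\ y\in Y_k\}$.*

*Proof* Equations (5) give $y_0+y_c=l_k+h+f_c$, so (5) and (6) imply $y\in Y_k$. Conversely, for $y\in Y_k$ the numbers (7) satisfy (5) and (6), both when $y_0\le l_k$ and when $y_0>l_k$.

For (ii), put $a_c=\phi_c(d_k)$ and maximize over (6). For fixed $g\in[0,l_k]$ and $h\in[0,u_k-l_k]$, the best $f_c$ contributes $a_c^+(u^c_k-l_k-h)$. The objective then equals

$$\Big[ga_0+(l_k-g)\sum_{c\in C}a_c\Big]+\Big[ha_0+(u_k-l_k-h)\sum_{c\in C}a_c^+\Big]+\sum_{c\in C}(u_k^c-u_k)a_c^+ .$$

Maximizing over $g$ and $h$ gives the $k$th term of (3). □

**Proposition 4** *For a sunflower system and any convex tuple, (4) holds on $P_I$.*

*Proof* At a solution, let $y_{ck}$ count the occurrences of $d_k$ in $I_c$. The left-hand side of (4) equals $\sum_k\sum_c\phi_c(d_k)y_{ck}$, which is at most $\Gamma(\phi)$ by Lemma 3ii. The left-hand side is convex in $x$, so the bound extends to $P_I$. □

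*Example 1* Let $D=\{0,1,2\}$, $l=[0,0,1]$, $u^1=u^2=[1,1,1]$, $J_1=\{1,2\}$ and $J_2=\{1,3\}$. The tuple $\phi_0=0$, $\phi_1(t)=2(t-1)^+$, $\phi_2(t)=-t$ has $\Gamma(\phi)=0$ and yields $2x_2-x_3\le2$. This cuts off the point $(1,2,1)$, which lies in the convex hull of each constraint taken separately.

## 3 Facet-defining inequalities

We begin with one constraint, on $J=\{1,\dots,n\}$. Let $w_1\le\dots\le w_M$ be the list in which each $d_k$ occurs $u_k-l_k$ times, and put

$$\nu=n-\sum_{k\in K}l_k,\qquad e=M-\nu=\sum_{k\in K}u_k-n.$$

A solution consists of $l_k$ *compulsory* copies of each $d_k$ and $\nu$ entries of $w$. For $i=0,\dots,\nu$, let $v^i$ be the non-increasing solution that uses all entries of $w$ except $w_{i+1},\dots,w_{i+e}$.

Suppose that $e\ge1$ and $1\le i\le\nu$. Then $v^i$ arises from $v^{i-1}$ by replacing $w_{i+e}$ with $w_i$ and sorting. Let $\tau_{i,1}\ge\dots\ge\tau_{i,n-1}$ be the other $n-1$ entries, which are common to both vectors. Call $(i,s)$ a *critical pair* if $w_i<\tau_{i,s}<w_{i+e}$. There are no critical pairs when $e=0$ or $\nu=0$.

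For a critical pair, write $a=w_i$, $b=w_{i+e}$ and $\tau=\tau_{i,s}$. For every $S\subseteq J$ with $|S|=s$, consider

$$(\tau-a)\,x(S)-(b-\tau)\,x(J\setminus S)\le(\tau-a)\sum_{j\le s}v^i_j-(b-\tau)\sum_{j>s}v^i_j. \tag{8}$$

**Theorem 5** *Let $|C|=1$.*

*(i) $P_I$ is described by (2) and the inequalities (8) for all critical pairs.*

*(ii) Every inequality (8) defines a facet of $P_I$.*

*(iii) Inequalities (2) fail to describe $P_I$ if and only if $n>\sum_k l_k$ and there are indices $k'<k<k''$ with*

$$l_{k'}<u_{k'},\qquad l_{k''}<u_{k''},\qquad l_k>\max\Big\{0,\ n-\sum_{i\in K\setminus\{k\}}u_i\Big\}.$$

The proof uses the following lemma.

**Lemma 6** *Inequality (8) is valid for $P_I$. For $S=\{1,\dots,s\}$ it is tight at $v^{i-1}$ and at $v^i$.*

*Proof* Let $\psi(t)=\max\{(\tau-a)(t-b),\ (b-\tau)(a-t)\}$. The first piece attains the maximum for $t\ge\tau$, and the second for $t\le\tau$. Proposition 4 with $\phi_0=\phi_1=\psi$ gives

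$$\sum_{j\in J}\psi(x_j)\le\sum_{k\in K}l_k\psi(d_k)+\sum_{p=1}^M\psi(w_p)^+ .$$

Both $v^{i-1}$ and $v^i$ attain equality. Indeed, the entries of $w$ that they use lie outside $(a,b)$, where $\psi\ge0$, and those that they omit lie in $[a,b]$, where $\psi\le0$.

Linearize with the first piece on $S$ and the second on $J\setminus S$. This gives a valid inequality with the left-hand side of (8) and a right-hand side depending only on $|S|$. In both vectors the first $s$ entries are at least $\tau$ and the others are at most $\tau$. So the linearization for $S=\{1,\dots,s\}$ is tight at both, and its right-hand side is that of (8). □

*Proof (Theorem 5)* (i) Let $x$ satisfy (2) and (8). If $e=0$ or $\nu=0$, the solutions are the permutations of $v^0$ and Theorem 2 applies.

Otherwise, (2) gives $v^\nu(J)\le x(J)\le v^0(J)$. Hence, for some $i\in\{1,\dots,\nu\}$, a convex combination $v$ of $v^{i-1}$ and $v^i$ has $v(J)=x(J)$. The vector $v$ is non-increasing and all its permutations lie in $P_I$. By Theorem 2, it suffices to show $x(S)\le v_1+\dots+v_s$ whenever $1\le s=|S|\le n-1$. Put $a=w_i$, $b=w_{i+e}$ and $\tau=\tau_{i,s}$. Every value $d_k\notin[a,b]$ occurs $u_k$ times among the common entries. There are three cases.

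- If $\tau\ge b$, the first $s$ entries of $v$ are $\tau_{i,1},\dots,\tau_{i,s}$. They include $u_k$ copies of every $d_k>\tau$, so their sum is $\overline\sigma_1(s)$. Apply (2) to $S$.
- If $\tau\le a$, the last $n-s$ entries of $v$ sum to $\underline\sigma_1(n-s)$, by the symmetric argument. Apply (2) to $J\setminus S$ and use $x(J)=v(J)$.
- If $a<\tau<b$, the pair $(i,s)$ is critical. The left-hand side of (8) equals $(b-a)x(S)-(b-\tau)x(J)$. By Lemma 6, the right-hand side equals $(b-a)(v_1+\dots+v_s)-(b-\tau)v(J)$. The required bound follows.

(ii) By symmetry let $S=\{1,\dots,s\}$. Suppose that $\beta x=\beta_0$ at all solutions where (8) is tight. Permuting entries within $S$, or within $J\setminus S$, preserves tightness.

On $S$, the vectors $v^i$ and $v^{i-1}$ share the entries $\tau_{i,1},\dots,\tau_{i,s-1}$, and their remaining entries are $\tau$ and $b$, respectively. So if $s\ge2$, one of them is non-constant on $S$. It follows that $\beta$ has a constant value $\beta'$ on $S$. Likewise it has a constant value $\beta''$ on $J\setminus S$, where the entries not shared are $a$ and $\tau$.

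Now $\beta v^{i-1}=\beta v^i$ gives $\beta'(b-\tau)+\beta''(\tau-a)=0$. Thus $\beta$ is a multiple of the normal of (8), and the face has dimension $n-1$. Swapping the entry $\tau$ in $S$ with the entry $a$ outside $S$ in $v^i$ destroys tightness. Hence $\dim P_I=n$ and the face is a facet.

(iii) The normal of (8) has entries of both signs, unlike those of (2). By (i) and the proof of (ii), inequalities (2) therefore fail to describe $P_I$ exactly when a critical pair exists.

A common entry strictly between $w_i$ and $w_{i+e}$ must be compulsory. So a critical pair exists if and only if $w_i<d_k<w_{i+e}$ for some $k$ with $l_k>0$ and some $1\le i\le\nu$. Suppose that $A$ entries of $w$ lie below $d_k$ and $B$ entries lie above it. The condition on $i$ reads

$$\max\{1,\nu-B+1\}\le i\le\min\{A,\nu\}.$$

It can be met if and only if $A,B,\nu\ge1$ and $A+B>\nu$. Since $A+B=M-(u_k-l_k)$, the last inequality is equivalent to $l_k>n-\sum_{i\ne k}u_i$. □

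*Example 2* The counterexample of Mourtos (2016) has $D=\{0,1,2\}$, $n=4$, $l=[0,1,0]$ and $u=[2,2,2]$. Here $w=(0,0,1,2,2)$ and $e=2$, and the only critical pair is $(2,2)$. Thus the inequality $x_1+x_2-x_3-x_4\le3$ found there, with its five permutations, completes the description.

For one constraint, every inequality in the description has at most two distinct coefficients. We now show that there is no such bound for two constraints, even when they have equal sizes and equal bounds.

Let $n\ge2$ be even and $D=\{0=d_0<d_1<\dots<d_n\}$. Let all upper bounds be $1$, with $l_k=1$ for odd $k$ and $l_k=0$ for even $k$. Take

$$I_0=\{2,4,\dots,n\},\qquad I_1=\{1,3,\dots,n-1\},\qquad I_2=\{n+1,\dots,3n/2\}.$$

For $k=1,\dots,n$, let $\mu_k$ be whichever of $d_{k-1},d_k$ has odd index, and define

$$\alpha_0=-1,\qquad \alpha_k=\alpha_{k-1}+\frac{\mu_k}{d_k-d_{k-1}}. \tag{9}$$

Then $0=\alpha_1<\alpha_2<\dots<\alpha_n$.

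**Theorem 7** *For this system, $P_I$ is full-dimensional and*

$$\sum_{k=1}^n\alpha_kx_k-x(I_2)\le\sum_{k=1}^n\alpha_kd_k-\sum_{k\text{ odd}}d_k \tag{10}$$

*defines a facet. Every strictly increasing sequence of $n$ numbers starting at $0$ is a positive multiple of $(\alpha_1,\dots,\alpha_n)$ for a suitable $D$.*

*Proof* Let $\phi_2(t)=-t$. Let $\phi_0$ and $\phi_1$ be the continuous piecewise linear functions that vanish at $0$ and have the following slopes on $[d_{k-1},d_k]$: of $\alpha_{k-1}$ and $\alpha_k$, the function $\phi_0$ takes the one with even index and $\phi_1$ the one with odd index. Extend their end pieces linearly.

Both functions are convex, and $\phi_1\ge0\ge\phi_2$ on $D$. By (9), $\phi_0(d_k)-\phi_1(d_k)$ equals $0$ for even $k$ and $-d_k$ for odd $k$. Hence $\Gamma(\phi)=\sum_{k=1}^n\phi_0(d_k)$. For $k\le n$, the function applied to $x_k$ has slope $\alpha_k$ at $d_k$. Linearizing there gives (10), which is therefore valid.

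Let $x^1$ be a solution with $x_k=d_k$ for $k\le n$ and with the values $d_1,d_3,\dots,d_{n-1}$ on $I_2$. For $k=2,\dots,n$, obtain $x^k$ from $x^1$ by swapping $x_{k-1}$ and $x_k$ and replacing the value $\mu_k$ in $I_2$ with $0$. The swap brings $\mu_k$ into $I_0$, so $x^k$ is a solution. By (9), inequality (10) is tight at $x^1,\dots,x^n$.

Suppose that $\beta x=\beta_0$ at all tight solutions. Permuting $x^1$ within $I_2$ shows that $\beta$ has a constant value $-\lambda$ there. Changing $x_1$ from $d_2$ to $0$ in $x^2$ gives another tight solution, so $\beta_1=0$. Finally, $\beta x^k=\beta x^1$ reads

$$(\beta_k-\beta_{k-1})(d_k-d_{k-1})=\lambda\mu_k,\qquad k=2,\dots,n.$$

Thus $\beta_k=\lambda\alpha_k$ for $1\le k\le n$, and the face has dimension $|J|-1$. Replacing the value $0$ in $I_2$ with $d_2$ in $x^2$ gives a solution that is not tight. So $P_I$ is full-dimensional and the face is a facet.

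For the last claim, scale the given sequence so that its consecutive differences $\Delta_2,\dots,\Delta_n$ exceed $1$. Put $d_1=1$. For $k\ge2$, put $d_k=d_{k-1}(1+1/\Delta_k)$ if $k$ is even, and $d_k=d_{k-1}\Delta_k/(\Delta_k-1)$ if $k$ is odd. Then (9) gives $\alpha_k-\alpha_{k-1}=\Delta_k$. □

For instance, $D=\{0,1,2,3,4\}$ gives the facet $x_2+4x_3+7x_4-x_5-x_6\le38$.

## 4 A convex hull relaxation

The assignment relaxation of (1) is

$$z\ge0,\qquad l_k\le\sum_{j\in J_c}z_{jk}\le u^c_k\quad(c\in C,\ k\in K), \tag{11}$$

$$\sum_{k\in K}z_{jk}=1\quad(j\in J). \tag{12}$$

Call $z$ a *lift* of $x$ if it satisfies (11) and (12), and $x_j=\sum_kd_kz_{jk}$ for all $j$. Let $Q$ be the polytope of points that have a lift. Clearly $P_I\subseteq Q$. Our main result is the following.

**Theorem 8** *Let (1) be a sunflower system, with arbitrary common lower bounds $l$ and arbitrary upper bounds $u^c$. Then*

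$$P_I=Q=\{x\in\mathbb R^J:\ x\text{ satisfies (4) for every convex tuple}\}.$$

The first equality does not follow from integrality of (11)–(12), as the next example shows.

*Example 3* Let $D=\{0,1,2,3\}$, $J_1=\{1,2,3\}$, $J_2=\{1,2,4\}$ and $l=0$, with all upper bounds equal to $1$. Let $z$ split the variables $1,2,3,4$ evenly over the pairs $\{0,1\}$, $\{2,3\}$, $\{0,2\}$, $\{1,2\}$, respectively. The constraints tight at $z$ force $z_{1,0}=z_{3,2}=1-z_{2,2}=z_{4,2}=z_{1,1}$ and $z_{1,0}+z_{1,1}=1$. So $z$ is a fractional vertex of (11)–(12).

Let us outline the proof. We first choose a lift that is as spread out as possible. We then round the number of occurrences of each value in each part, and recover the individual variables by Theorem 2.

For a lift $z$, put $y_{ck}=\sum_{j\in I_c}z_{jk}$, so that $(y_{ck})_{c\in C_0}\in Y_k$. Define $g_k$, $h_k$ and $f_{ck}$ by (7). Let $G_k$, $H_k$ and $F_{ck}$ be their respective sums over the indices $0,\dots,k$, with value $0$ for $k=-1$. For $c\in C$, put

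$$W_{ck}=F_{ck}+H_k=\sum_{i\le k}(y_{0i}+y_{ci}-l_i).$$

**Lemma 9** *In a sunflower system, every $x\in Q$ has a lift such that, whenever $f_{ck}>0$, at least one of $W_{c,k-1}$ and $W_{ck}$ is an integer.*

*Proof* The lifts of $x$ form a polytope. Choose one that maximizes $\sum_{j,k}d_k^2z_{jk}$, and let $f_{ck}>0$. By (7), we have $y_{0k}+y_{ck}>l_k$, and $z_{jk}>0$ for some $j\in I_c$.

Suppose that the upper bounds of constraint $c$ are slack at some $k'<k$ and at some $k''>k$. Write $d_k=\lambda d_{k'}+(1-\lambda)d_{k''}$ with $0<\lambda<1$. Decrease $z_{jk}$ by $\varepsilon$, and increase $z_{jk'}$ and $z_{jk''}$ by $\lambda\varepsilon$ and $(1-\lambda)\varepsilon$. Variable $j$ occurs only in constraint $c$, so for small $\varepsilon>0$ this is again a lift of $x$. Since $t^2$ is strictly convex, this contradicts the choice of $z$.

Hence $y_{0i}+y_{ci}=u^c_i$ holds for all $i<k$ or for all $i>k$. In the first case $W_{c,k-1}$ is an integer. In the second case $W_{cm}-W_{ck}$ is an integer, and so is $W_{cm}=|J_c|-\sum_il_i$. □

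A *rounding* of a real number $a$ is a random variable with values in $\{\lfloor a\rfloor,\lceil a\rceil\}$ and mean $a$. It satisfies every integer bound that $a$ satisfies, and it equals $a$ when $a$ is an integer.

**Lemma 10** *For a lift as in Lemma 9, there are random integers $\hat y_{ck}$ such that*

*(i) $(\hat y_{ck})_{c\in C_0}\in Y_k$ for every $k\in K$ and every outcome;*

*(ii) $\sum_{i\le k}\hat y_{ci}$ is a rounding of $\sum_{i\le k}y_{ci}$ for all $c\in C_0$ and $k\in K$.*

*Proof* Let $\theta$ be uniform on $[0,1)$ and write $[a]=\lfloor a+\theta\rfloor$. For any reals $a$ and $b$, the difference $[a]-[b]$ is a rounding of $a-b$. Indeed, it is an integer at distance less than $1$ from $a-b$, and $[a]$ has mean $a$. Using the same $\theta$ throughout, put

$$\hat G_k=[G_k],\qquad \hat F_{ck}=[F_{ck}],\qquad \hat H_k=-[-H_k],\qquad k=-1,\dots,m.$$

All of these vanish for $k=-1$. Let $\hat g_k=\hat G_k-\hat G_{k-1}$, and define $\hat f_{ck}$ and $\hat h_k$ in the same way. Each of

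$$\hat g_k,\qquad \hat h_k,\qquad \hat f_{ck},\qquad \hat G_k+\hat H_k,\qquad \hat F_{ck}-\hat G_k,\qquad \hat W_{ck}=\hat F_{ck}+\hat H_k$$

has the form $[a]-[b]$. Each is therefore a rounding of the same expression without hats.

Following (5), set $\hat y_{0k}=\hat g_k+\hat h_k$ and $\hat y_{ck}=l_k-\hat g_k+\hat f_{ck}$ for $c\in C$. The partial sums of these numbers are $\hat G_k+\hat H_k$ and $\sum_{i\le k}l_i+\hat F_{ck}-\hat G_k$. This proves (ii).

For (i) we verify (6). The bounds $0\le\hat g_k\le l_k$, $\hat h_k\ge0$ and $\hat f_{ck}\ge0$ are preserved by rounding. It remains to show that $\hat h_k+\hat f_{ck}$ is a rounding of $h_k+f_{ck}$, since it is then at most $u^c_k-l_k$.

If $f_{ck}=0$, then $\hat f_{ck}=0$ and this is clear. If $f_{ck}>0$, write $\hat h_k+\hat f_{ck}=\hat W_{ck}-\hat W_{c,k-1}$. By Lemma 9, one of these two terms is a rounding of an integer and hence equals that integer. The difference is thus a rounding of $W_{ck}-W_{c,k-1}=h_k+f_{ck}$. □

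*Proof (Theorem 8)* We first show $Q\subseteq P_I$. Let $x\in Q$, and take $z$ and $\hat y$ from Lemmas 9 and 10. Since $\sum_ky_{ck}=|I_c|$ is an integer, Lemma 10ii gives $\sum_k\hat y_{ck}=|I_c|$. Consequently $\hat N_{ck}=\sum_{i\ge k}\hat y_{ci}$ is a rounding of $N_{ck}=\sum_{i\ge k}y_{ci}$.

Fix an order on each part. Let $\hat x$ be the vector that is non-increasing on each $I_c$ and takes the value $d_k$ exactly $\hat y_{ck}$ times there. By Lemma 10i, $\hat x$ solves (1). Its mean $\bar x$ therefore lies in $P_I$, and it is also non-increasing on each part.

For $s\le|I_c|$, the first $s$ entries of $\hat x$ in $I_c$ have sum

$$sd_0+\sum_{k=1}^m(d_k-d_{k-1})\min\{s,\hat N_{ck}\}.$$

The function $\min\{s,\cdot\}$ is affine between consecutive integers. Hence the first $s$ entries of $\bar x$ in $I_c$ have sum

$$sd_0+\sum_{k=1}^m(d_k-d_{k-1})\min\{s,N_{ck}\}. \tag{13}$$

On the other hand, for $S\subseteq I_c$ with $|S|=s$,

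$$x(S)=sd_0+\sum_{k=1}^m(d_k-d_{k-1})\sum_{j\in S}\sum_{i\ge k}z_{ji}.$$

The inner double sum is at most $\min\{s,N_{ck}\}$, with equality if $S=I_c$. So $x(S)$ is at most (13), with equality if $S=I_c$.

By Theorem 2, the restriction of $x$ to each part is a convex combination of permutations of the restriction of $\bar x$. A product of convex hulls is the convex hull of the product. Thus $x$ is a convex combination of vectors obtained from $\bar x$ by permuting within parts. Such permutations preserve $P_I$, so $x\in P_I$.

We turn to the second equality. In view of Proposition 4, let $x^*$ satisfy (4) for every convex tuple. It suffices to show that $\alpha x^*\le\beta$ for every $\alpha\in\mathbb R^J$, where $\beta=\max\{\alpha x:x\in Q\}$. By linear programming duality, there are multipliers $\gamma\in\mathbb R^J$ for (12) such that

$$\beta=\gamma(J)+\max\Big\{\sum_{j,k}(\alpha_jd_k-\gamma_j)z_{jk}:\ z\text{ satisfies (11)}\Big\}. \tag{14}$$

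For each non-empty part, let $\phi_c(t)=\max_{j\in I_c}(\alpha_jt-\gamma_j)$. The maximization in (14) separates over $k$, and within each part it is best to use a variable with the largest coefficient. The $k$th problem thus maximizes $\sum_c\phi_c(d_k)y_c$ over the face of $Y_k$ on which $y_c=0$ for all empty parts. This face is non-empty because (1) has a solution.

For the empty parts, take $\phi_c$ to be a negative constant so large in absolute value that, for every $k$, the maximum over the polytope $Y_k$ is attained on that face. Lemma 3ii now turns (14) into $\beta=\gamma(J)+\Gamma(\phi)$. Therefore

$$\alpha x^*-\gamma(J)\le\sum_{c\in C_0}\sum_{j\in I_c}\phi_c(x^*_j)\le\Gamma(\phi)=\beta-\gamma(J).\qquad\square$$

**Corollary 11** *(i) There is a finite set of piecewise linear convex tuples, with breakpoints in $D$ and depending only on $D$ and $|C|$, with the following property. For every sunflower system (1), $P_I$ is described by $d_0\le x_j\le d_m$ and by the linearizations of (4) that use linear pieces of these tuples.*

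*(ii) For a sunflower system with rational data, a point of $[d_0,d_m]^J$ can be separated from $P_I$, or shown to belong to it, by one linear program with $O(|C||D|)$ variables and constraints. Separation and linear optimization over $P_I$ take polynomial time, with $|C|$ part of the input.*

*Proof* Let $x\in[d_0,d_m]^J$. Replace each $\phi_c$ with its piecewise linear interpolant on $D$, extending the end pieces linearly. This leaves $\Gamma(\phi)$ unchanged and does not decrease the left-hand side of (4), so interpolants suffice. Their value vectors $(\phi_c(d_k))_{c,k}$ form a polyhedral cone, defined by requiring non-decreasing slopes. For fixed $x$, the left-hand side of (4) is linear on this cone.

Subdivide the cone according to the signs of the numbers $\phi_c(d_k)$ and the terms attaining the maxima in (3). This gives finitely many polyhedral cones, depending only on $D$ and $|C|$, on each of which $\Gamma$ is linear. Their generators form the set required in (i).

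For (ii), maximize the left-hand side of (4) minus $\Gamma(\phi)$ over the cone, subject to $|\phi_c(d_k)|\le1$. The coefficients in (3) are non-negative, so one auxiliary variable for each maximum and each positive part makes this a linear program. By Theorem 8, its value is positive exactly when $x\notin P_I$. In that case the pieces active at the coordinates of $x$ give a violated linearization. Optimization is carried out over (11)–(12). □

The equality $P_I=Q$ needs both the common lower bounds and the restriction on the scopes.

*Example 3 (cont.)* Give the two constraints the different lower bounds $[1,0,1,0]$ and $[0,1,1,0]$. The same $z$ remains feasible and has $2x_2-x_1=9/2$. In a solution, $\{x_1,x_2\}$ must meet both $\{0,2\}$ and $\{1,2\}$. So $x_2=3$ forces $x_1=2$, and every solution satisfies $2x_2-x_1\le4$.

*Example 4* Let $D=\{0,\dots,5\}$ and $l=[0,1,0,1,1,0]$, with all upper bounds equal to $1$. The scopes $\{1,2,3,4,5\}$, $\{2,3,5,6\}$ and $\{2,5,7,8\}$ have the inclusion property. Split the variables $1,\dots,8$ evenly over

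$$\{1,2\},\ \{1,3\},\ \{2,3\},\ \{4,5\},\ \{4,5\},\ \{1,4\},\ \{0,1\},\ \{3,4\},$$

respectively. This gives a point of $Q$ with $x_1+2x_2+3x_3+5x_4+8x_5-x_7=71$. We check in the Appendix that this expression is at most $70$ at every solution.

Without lower bounds, the scopes may be more general. Call (1) *laminar* if any two of the sets $C(j)=\{c\in C:j\in J_c\}$ are nested or disjoint. Sunflower systems and systems with the inclusion property are laminar.

**Theorem 12** *If (1) is laminar, $l=0$ and $u^c=u$ for all $c\in C$, then $P_I$ is described by (2).*

The proof is given in the Appendix.

## 5 Concluding remarks

Theorem 8 and Corollary 11 give a complete, polynomially separable description of the polytope of Mourtos (2016) for arbitrary lower bounds. For one constraint the description is in closed form. For two or more constraints we have not determined which linearizations of (4) define facets, although Theorem 7 shows that their coefficients can be very diverse.

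A polynomial-time extension to sunflowers with constraint-dependent lower bounds would imply P = NP. Given a graph and an integer $t$ smaller than its number of nodes, identify $D$ with the nodes, set all upper bounds to $1$, and take $|I_0|=t$. For each edge, add a constraint with one private variable and with lower bound $1$ on the two end nodes only. This system has a solution exactly when the graph has a vertex cover of size $t$.

A natural remaining case is that of laminar systems with common positive lower bounds. By Example 4, their description requires inequalities that the assignment relaxation does not imply.

## 6 Appendix

*Verification of Example 4* Put $\Sigma=x_1+2x_2+3x_3+5x_4+8x_5$ and $R=\{1,3,4\}$. The values in $R$ must occur in every scope.

If $x_5\le4$, then $\Sigma\le71$, with equality only for $(x_1,\dots,x_5)=(1,2,3,5,4)$. In that case the third constraint forces $x_7\in\{1,3\}$.

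If $x_5=5$, the second constraint forces $x_2,x_3\in R$, and the third forces $x_7\in R\setminus\{x_2\}$. For $x_2=1$ we have $\Sigma\le73$ and $x_7\ge3$. For $(x_2,x_3)=(3,1),(3,4),(4,1),(4,3)$ we have $\Sigma\le71,69,68,68$, respectively, and $x_7\ge1$. In all cases $\Sigma-x_7\le70$. □

*Proof of Theorem 12* Let $w_1\le\dots\le w_M$ contain each $d_k$ exactly $u_k$ times. Inequalities (2) say that, for $S\subseteq J_c$, the sum $x(S)$ lies between the sum of the first $|S|$ entries of $w$ and the sum of the last $|S|$.

We prove the following for any non-decreasing real list $w$ with $M\ge\max_c|J_c|$: every such $x$ is a convex combination of vectors $(w_{\pi(j)})_{j\in J}$, where $\pi$ is injective on each $J_c$. We use induction on $|J|$, the case $|J|\le1$ being clear. The merging step below is familiar from proofs of the Schur–Horn theorem (Chan and Li 1983).

Let $|J|\ge2$ and choose $j$ with $C(j)$ maximal. Every other set $C(j')$ is contained in $C(j)$ or disjoint from it. If some $C(j')$ is disjoint from $C(j)$, the system splits into two smaller independent systems, and induction applies.

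Otherwise $j$ lies in every non-empty scope, and $M\ge2$. Choose $i$ and $\lambda\in[0,1]$ with $x_j=\lambda w_i+(1-\lambda)w_{i+1}$. Form a non-decreasing list $w'$ by replacing $w_i$ and $w_{i+1}$ with the single entry

$$w^*=w_i+w_{i+1}-x_j=\lambda w_{i+1}+(1-\lambda)w_i.$$

The sum of the first $s$ entries of $w'$ is either the sum of the first $s$ entries of $w$, or the sum of the first $s+1$ entries of $w$ minus $x_j$. The same holds for the last entries. Hence the inequalities for $S$ and for $S\cup\{j\}$ show that $x$, restricted to $J\setminus\{j\}$, satisfies the hypothesis for $w'$. By induction it is a convex combination of assignments from $w'$.

Each of these assignments extends to two assignments from $w$. In the first, $j$ receives $w_i$ and the variables assigned to the merged entry receive $w_{i+1}$. In the second, the two entries exchange roles. Both are injective on every scope. Their combination with weights $\lambda$ and $1-\lambda$ has the value $x_j$ at $j$ and agrees with the given assignment elsewhere. This completes the induction. □
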